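# Fixed Point Sets of Lyapunov-Nonexpansive Mappings: A Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

On a separable real Hilbert space of dimension at least three, we construct an explicit equivalent norm with the following property. Every nonempty fixed point set of a Lyapunov-nonexpansive self-mapping of the space is the whole space, a ball centered at the origin, or an interval of a line through the origin. Away from the origin, the duality mapping $J$ has a derivative $J'$ as close to the identity as we wish. On the unit sphere, $J'$ admits any prescribed modulus of continuity $\omega$ with $\omega(t)/t\to\infty$ as $t\to0$. This smoothness is best possible. Among norms for which $J'$ is continuous, bounded, and uniformly positive, $J'$ is Lipschitz on the unit sphere if and only if all Euclidean balls that are sufficiently small relative to their distance from the origin are fixed point sets of such mappings.

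## 1. Introduction

Let $E$ be a real uniformly convex and uniformly smooth Banach space with normalized duality mapping $J$. Its Lyapunov functional is

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2. \tag{1.1}$$

A self-mapping $S$ of a closed convex set $C\subset E$ is *Lyapunov-nonexpansive* if

$$\phi(Sx,Sy)\le\phi(x,y),\quad \forall x,y\in C. \tag{1.2}$$

We write $F(S)$ for its fixed point set.

In 2005, Matsushita and Takahashi [1] proved strong convergence of the hybrid projection method for relatively nonexpansive mappings. Wei and Cho [2] inserted a mapping satisfying (1.2) into hybrid schemes for maximal monotone operators. Plubtieng and Sriprad [3] then combined such a mapping with a countable family $\{T_n\}$ of relatively nonexpansive mappings. Under their hypotheses, the iterates converge to the generalized projection of the initial point onto $\bigcap_nF(T_n)\cap F(S)$.

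What $S$ contributes to these theorems depends on which sets $F(S)$ can be. The structural fact used in [2, 3] is that $F(S)$ is closed and convex [3, Lemma 2.5]. In a Hilbert space nothing more is true, because metric projections satisfy (1.2). We ask how far that lemma can be strengthened in the other spaces covered by [3].

One further restriction is known from the theory of generalized nonexpansive mappings of Ibaraki and Takahashi [4] and Kohsaka and Takahashi [5]: when $C=E$, the set $JF(S)$ is convex too. Convexity in primal and dual coordinates also appears in the work of Bauschke et al. [6] on Bregman Chebyshev sets. Muoi and Wong [7] study the existence of fixed points under conditions such as (1.2).

The closest earlier results that we know of point in opposite directions. Polyak [8] proved that a mapping between Hilbert spaces with a Lipschitz, surjective derivative sends small balls to convex sets. Bosznay and Garay [9] obtained norms on $\mathbb R^n$, $n\ge3$, with no norm-one projection of rank strictly between $1$ and $n$. For smooth, strictly convex norms, this property says that no subspace of such a dimension has a convex image under $J$.

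In this paper we treat all closed convex sets and locate the boundary between these two kinds of behavior. We work with *regular* renormings of a Hilbert space, for which $J'$ exists away from the origin and is continuous, bounded, and uniformly positive.

In the separable case of dimension at least three, we construct regular norms for which a nonempty closed convex set has convex image under $J$ only if it is the whole space, a centered ball, or an interval of a line through the origin (Theorem 3.1 and Corollary 3.3). The derivative $J'$ may miss the Lipschitz condition by as little as we please. These spaces still have many mappings satisfying (1.2), including every Euclidean $(1-\varepsilon)$-contraction, for a prescribed $\varepsilon\in(0,1)$.

Conversely, suppose that a regular norm has $J'$ Lipschitz near even one nonzero point. We prove that the generalized projections onto small Euclidean balls about that point satisfy (1.2) on the whole space (Theorem 3.4). For duality mappings this strengthens Polyak's conclusion. Finally, if all relatively small Euclidean balls are fixed point sets, then $J'$ must be Lipschitz on the unit sphere (Theorem 3.5).

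## 2. Preliminaries

Throughout, $H$ is a real Hilbert space of dimension at least two, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. The associated norms of linear and multilinear maps are also written $|\cdot|$. We put $B(a,r)=\{x:|x-a|\le r\}$ and call this a Euclidean ball. Unit vectors and the unit sphere refer to $|\cdot|$.

Let $E=(H,\|\cdot\|)$ be a smooth equivalent renorming, and identify $E^*$ with $H$ by the inner product. If $f=\frac12\|\cdot\|^2$, then $J=\nabla f$. The norm is called *regular*, with constant $\kappa\ge1$, if $J$ is continuously Fréchet differentiable on $H\setminus\{0\}$ and

$$\kappa^{-1}|h|^2\le\langle J'(x)h,h\rangle\le\kappa|h|^2,\quad \forall x\ne0,\ h\in H. \tag{2.1}$$

The operator $J'(x)$ is then self-adjoint. Homogeneity gives $J'(x)x=Jx$ and $J'(tx)=J'(x)$ for $t\neq0$. By integration along segments, $J$ is $\kappa$-Lipschitz and $\kappa^{-1}$-strongly monotone, and

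$$\kappa^{-1}|x-y|^2\le\phi(x,y)\le\kappa|x-y|^2. \tag{2.2}$$

In particular, $E$ is $2$-uniformly convex and $2$-uniformly smooth, and $J$ is bijective. For $x\ne0$ we set

$$R(x,y)=Jy-Jx-J'(x)(y-x). \tag{2.3}$$

Let $K$ be a nonempty closed convex set. Its normal cone at $x\in K$ is
$$N_K(x)=\{n:\langle n,y-x\rangle\le0\text{ for all }y\in K\}.$$
The generalized projection $P_Kx$ is the unique minimizer of $\phi(\cdot,x)$ on $K$. It satisfies

$$Jx-JP_Kx\in N_K(P_Kx); \tag{2.4}$$

see Alber [10]. We also use the Euclidean metric projection $Q$ onto $K$. Recall that $Q$ and $I-Q$ are $1$-Lipschitz for $|\cdot|$, and that $I-Q$ is the gradient of $z\mapsto\frac12|z-Qz|^2$.

Put $\Sigma_r=\{x:\|x\|=r\}$. A *centered ball* is a set $\{x:\|x\|\le r\}$ with $r\ge0$. A *radial interval* is a nonempty closed convex subset of a line through the origin. We say that $K$ is *$J$-convex at* $x\in K$ if, for each $y\in K$,

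$$J^{-1}\big((1-t)Jx+tJy\big)\in K\quad\text{for all sufficiently small }t>0. \tag{2.5}$$

If $JK$ is convex, this holds at every point of $K$.

The first lemma is a local form of known facts; compare [2, 4, 5].

**Lemma 2.1.** *Let the norm be regular, let $C$ be closed and convex, and let $S:C\to C$ be Lyapunov-nonexpansive. Then $F(S)$ is closed and convex, and it is $J$-convex at each point of $F(S)\cap\operatorname{int}C$.*

*Proof.* By (2.2), $S$ is continuous, so $F(S)$ is closed. Let $x,y\in F(S)$ and $t\in[0,1]$.

For $z=(1-t)x+ty$, the expression $(1-t)\phi(x,w)+t\phi(y,w)-\phi(z,w)$ is independent of $w$. Comparing $w=Sz$ with $w=z$ and using (1.2), we get $\phi(z,Sz)\le0$. Hence $Sz=z$.

For $z=J^{-1}((1-t)Jx+tJy)$, the expression $(1-t)\phi(w,x)+t\phi(w,y)-\phi(w,z)$ is independent of $w$. The same comparison gives $Sz=z$ whenever $z\in C$. If $x\in\operatorname{int}C$, then $z\in C$ for small $t$. □

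**Lemma 2.2.** *Let the norm be regular, and let a closed convex set $K$ be $J$-convex at $x\ne0$. If $n\in N_K(x)$ and $v=J'(x)^{-1}n$, then*

$$\langle v,Jy-Jx\rangle\le0,\qquad \langle v,R(x,y)\rangle\le\langle n,x-y\rangle,\quad \forall y\in K. \tag{2.6}$$

*Proof.* By the inverse function theorem, the curve in (2.5) leaves $x$ with velocity $J'(x)^{-1}(Jy-Jx)$. It starts out in $K$, so this velocity has nonpositive inner product with $n$. This is the first inequality, and the second follows from (2.3). □

**Definition 2.3.** A regular norm is *oscillating* if the following holds. Let $x_0\ne0$ and $u_0,v_0\notin\mathbb Rx_0$, and let $x(t),v(t)$ be curves such that

$$x(t)=x_0+tu_0+o(t),\qquad v(t)\to v_0\quad(t\to0).$$

Then there are sequences $s_j\ne t_j$, both tending to $0$, for which

$$\frac{\langle v(t_j),R(x(t_j),x(s_j))\rangle}{(s_j-t_j)^2}\longrightarrow+\infty. \tag{2.7}$$

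## 3. Main Results

We first build oscillating norms by a lacunary series, in the manner of Weierstrass's nowhere differentiable function.

**Theorem 3.1.** *Let $H$ be separable and let $0<\varepsilon<1$. Let $\omega:(0,2]\to(0,\infty)$ be nondecreasing, with $\omega(t)/t\to\infty$ as $t\to0$. Then $H$ has a regular oscillating norm such that*

(i) *$|J'(x)-I|\le\varepsilon$ for all $x\ne0$;*

(ii) *$|J'(x)-J'(y)|\le\varepsilon\,\omega(|x-y|)$ for all distinct unit vectors $x,y$.*

*Proof.* Let $\{e_j\}$ be dense in the unit sphere. Choose numbers $\lambda_j\ge1$ so large that

$$\lambda_{j+1}\ge(j+1)^2\lambda_j,\qquad \omega(t)\ge2^j\,j!\,t\quad\text{for }0<t\le1/\lambda_j. \tag{3.1}$$

For a constant $\eta>0$ fixed below, put $\|0\|=0$ and

$$\|x\|^2=|x|^2\left(1+2\eta\sum_{j=1}^\infty\frac{j!}{\lambda_j^3}\cos\frac{\lambda_j\langle e_j,x\rangle}{|x|}\right),\quad x\neq 0. \tag{3.2}$$

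The verification has three steps.

*Step 1* (Formula (3.2) defines a regular norm satisfying (i)). For a unit vector $e$ put $\theta_e(x)=\langle e,x\rangle/|x|$, and write

$$\theta_j=\theta_{e_j},\qquad g_j(x)=\lambda_j^{-3}|x|^2\cos(\lambda_j\theta_j(x)).$$

Then $f=\frac12|\cdot|^2+\eta\sum_j j!\,g_j$. For $k\le3$, the quantity $|x|^k|D^k\theta_e(x)|$ is bounded by an absolute constant. The product and chain rules therefore give an absolute constant $C_0$ such that, for $x\ne0$,

$$|D^kg_j(x)|\le C_0\lambda_j^{k-3}|x|^{2-k},\quad k=0,1,2,3, \tag{3.3}$$

$$\Big|D^3g_j(x)-|x|^2\sin(\lambda_j\theta_j(x))\,D\theta_j(x)^{\otimes3}\Big|\le\frac{C_0}{\lambda_j|x|}. \tag{3.4}$$

By (3.1), the ratio of $(j+1)!/\lambda_{j+1}$ to $j!/\lambda_j$ is at most $1/(j+1)$. Together with $\sum_{i\le m}i!\le2\,m!$, this gives

$$\sum_{i<j}i!\le\frac2j\,j!,\qquad \sum_{i>j}\frac{i!}{\lambda_i}\le\frac1j\,\frac{j!}{\lambda_j},\qquad \sum_{i\ge1}\frac{i!}{\lambda_i}\le2. \tag{3.5}$$

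Take $\eta=\varepsilon/(2C_0)$. The series for $f$ and its first two derivatives converge uniformly on bounded subsets of $H\setminus\{0\}$. Thus $f$ is $C^2$ on $H\setminus\{0\}$, and $|D^2f-I|\le\varepsilon$.

The function $f$ is even and homogeneous of degree two, so $2f(x)=D^2f(x)[x,x]$ lies between $(1-\varepsilon)|x|^2$ and $(1+\varepsilon)|x|^2$. It is convex on lines missing the origin by the Hessian bound, and on the remaining lines by homogeneity. Hence $\sqrt{2f}$ is an equivalent norm. It is regular with $\kappa=1/(1-\varepsilon)$.

*Step 2* (Assertion (ii) holds). Let $x,y$ be unit vectors with $t=|x-y|>0$. They are joined by an arc of the unit sphere of length at most $\pi t/2$. Using (3.3) with $k=3$ along this arc, and with $k=2$ at its ends, we obtain

$$|J'(x)-J'(y)|\le\varepsilon\sum_{j}j!\min\{t,1/\lambda_j\}. \tag{3.6}$$

By (3.1) and the monotonicity of $\omega$, the $j$th term of the sum is at most $2^{-j}\omega(t)$.

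*Step 3* (The norm is oscillating). Let $x_0,u_0,v_0,x(t),v(t)$ be as in Definition 2.3. We have $D\theta_e(x_0)h=\langle e,h^\perp\rangle/|x_0|$, where $h^\perp$ is the component of $h$ orthogonal to $x_0$. Since $u_0^\perp$ and $v_0^\perp$ are nonzero, some unit vector $e$ satisfies

$$\alpha:=D\theta_e(x_0)u_0\ne0,\qquad \beta:=D\theta_e(x_0)v_0\ne0.$$

From now on, let $j\to\infty$ along a subsequence on which $e_j\to e$ and $\lambda_j\theta_j(x_0)$ converges modulo $2\pi$, say to $\vartheta$. Choose $0<\tau<\sigma$ such that

$$\beta\sin(\vartheta+\alpha\xi)>0,\quad\forall\xi\in[\tau,\sigma]. \tag{3.7}$$

Put $t_j=\tau/\lambda_j$, $s_j=\sigma/\lambda_j$, $p_j=x(t_j)$, and $h_j=x(s_j)-x(t_j)$. Then

$$\lambda_j(p_j-x_0)\to\tau u_0,\qquad \lambda_jh_j\to(\sigma-\tau)u_0. \tag{3.8}$$

The quadratic part of $f$ contributes nothing to $R$. Hence $R(p_j,p_j+h_j)=\eta\sum_i i!\,R_{ij}$, where

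$$R_{ij}=\nabla g_i(p_j+h_j)-\nabla g_i(p_j)-D^2g_i(p_j)h_j.$$

For large $j$, (3.3) gives both $|R_{ij}|=O(\lambda_j^{-2})$ and $|R_{ij}|=O(\lambda_i^{-1}\lambda_j^{-1})$, uniformly in $i$. We use the first bound for $i<j$ and the second for $i>j$. By (3.5),

$$\sum_{i\ne j}i!\,|R_{ij}|=O\!\left(\frac{j!}{j\,\lambda_j^2}\right). \tag{3.9}$$

For the remaining term, Taylor's formula gives

$$\langle v(t_j),R_{jj}\rangle=\int_0^1(1-\rho)\,D^3g_j(p_j+\rho h_j)[h_j,h_j,v(t_j)]\,d\rho.$$

By (3.8) and the uniform bound on $D^2\theta_j$ near $x_0$,

$$\lambda_j\theta_j(p_j+\rho h_j)=\lambda_j\theta_j(x_0)+\alpha\big(\tau+\rho(\sigma-\tau)\big)+o(1)$$

uniformly for $\rho\in[0,1]$. Consequently (3.4) yields

$$\frac{\langle v(t_j),R_{jj}\rangle}{(s_j-t_j)^2}\longrightarrow\ell:=|x_0|^2\alpha^2\int_0^1(1-\rho)\,\beta\sin\!\big(\vartheta+\alpha(\tau+\rho(\sigma-\tau))\big)\,d\rho,$$

and $\ell>0$ by (3.7). In view of (3.9), the quotient in (2.7) equals $\eta\,j!\,(\ell+o(1))$, which tends to $+\infty$. □

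Steps 1 and 3 use only the first condition in (3.1). The concrete choice $\lambda_j=2^{j^2}$ therefore gives an oscillating norm. By (3.6), its $J'$ is Hölder continuous on the unit sphere with every exponent less than $1$.

**Theorem 3.2.** *Let $\dim H\ge3$ and let the norm be regular and oscillating. Let $K$ be nonempty, closed, and convex, let $U$ be open, and suppose that $K$ is $J$-convex at each point of $K\cap U$. Then $K$ is a radial interval, or else $K\cap U\cap\Sigma_r$ is relatively open in $\Sigma_r$ for every $r>0$.*

*Proof.* Let $Q$ be the Euclidean metric projection onto $K$, and consider the open set

$$\Omega=\{z\in H:\ Qz\in U,\ \text{and } z-Qz,\ JQz\text{ are linearly independent}\}.$$

Note that $Qz\ne0$ on $\Omega$.

*Step 1* ($Qz/|Qz|$ is locally constant on $\Omega$). Let $z(t)$ be a segment in $\Omega$, parametrized with unit Euclidean speed. Put

$$x(t)=Qz(t),\qquad n(t)=z(t)-x(t),\qquad v(t)=J'(x(t))^{-1}n(t).$$

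The curves $x$ and $n$ are $1$-Lipschitz, $v$ is continuous, and $n(t)\in N_K(x(t))$. Since $J'(x)x=Jx$, the definition of $\Omega$ gives $v(t)\notin\mathbb Rx(t)$. By Lemma 2.2 and the inequality $\langle n(s),x(t)-x(s)\rangle\le0$,

$$\begin{aligned}\langle v(t),R(x(t),x(s))\rangle&\le\langle n(t),x(t)-x(s)\rangle\\&\le\langle n(t)-n(s),x(t)-x(s)\rangle\le(s-t)^2.\end{aligned} \tag{3.10}$$

If $x'(t_0)$ existed and lay outside $\mathbb Rx(t_0)$ at an interior parameter $t_0$, then (3.10) would contradict (2.7). A Lipschitz curve in a Hilbert space is differentiable almost everywhere and is the integral of its derivative. So the Lipschitz curve $x(t)/|x(t)|$ has derivative zero almost everywhere, and it is constant.

*Step 2* (If $\Omega\ne\emptyset$, then $K$ is a radial interval). Take $z_0\in\Omega$ and put $p=Qz_0$ and $K_0=K\cap\mathbb Rp$. Since $\langle p,Jp\rangle>0$, we have $H=p^\perp\oplus\mathbb RJp$. The normal cone of the interval $K_0$ at $p$ has the form $p^\perp+T\,Jp$, where $T$ is $\{0\}$, a closed half-line, or $\mathbb R$. As $\dim p^\perp\ge2$, the set

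$$V=N_{K_0}(p)\setminus\mathbb RJp=(p^\perp\setminus\{0\})+T\,Jp$$

is connected.

The set $W=\{n\in V:Q(p+n)=p\}$ is closed in $V$ and contains $z_0-p$. It is also open in $V$. Indeed, let $n\in W$, so that $p+n\in\Omega$. For $n'\in V$ near $n$, Step 1 shows that $Q(p+n')\in K_0$. Then $Q(p+n')$ is the point of $K_0$ nearest to $p+n'$, and this point is $p$ because $n'\in N_{K_0}(p)$.

Hence $W=V$. It follows that $p^\perp\subset N_K(p)$, which means $K\subset\mathbb Rp$.

*Step 3* (If $\Omega=\emptyset$, then the second alternative holds). We use the usual Gronwall argument for flow-invariant sets. Let $x_0\in K\cap U\cap\Sigma_r$ and choose $\delta>0$ with $B(x_0,\delta)\subset U\setminus\{0\}$. The projection $Q$ maps this ball into itself. Since $\Omega$ is empty, $z-Qz$ is a multiple of $JQz$ for every $z$ in the ball.

Any $y\in\Sigma_r$ sufficiently near $x_0$ is joined to $x_0$ by a $C^1$ path $\gamma$ in $\Sigma_r\cap B(x_0,\delta)$, obtained by normalizing the segment. Put $x=Q\gamma$ and $\Delta=\frac12|\gamma-x|^2$, and write $\gamma-x=\mu Jx$. Since $\langle J\gamma,\gamma'\rangle=0$,

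$$|\Delta'|=|\langle\gamma-x,\gamma'\rangle|=|\mu|\,|\langle Jx-J\gamma,\gamma'\rangle|\le\frac{2\kappa|\gamma'|}{|Jx|}\,\Delta.$$

The coefficient of $\Delta$ is bounded, and $\Delta$ vanishes at the initial point. Thus $\Delta\equiv0$ and $y\in K$. □

**Corollary 3.3.** *Let $\dim H\ge3$ and let the norm be regular and oscillating, for instance a norm given by Theorem 3.1.*

(a) *A nonempty closed convex set $K$ has convex image $JK$ if and only if $K$ is $E$, a centered ball, or a radial interval.*

(b) *If $S:E\to E$ is Lyapunov-nonexpansive and $F(S)\ne\emptyset$, then $F(S)$ is $E$, a centered ball, or a radial interval.*

(c) *If $C$ is closed and convex, $S:C\to C$ is Lyapunov-nonexpansive, and $F(S)\ne\emptyset$, then $F(S)$ is a radial interval, or else $F(S)\cap\operatorname{int}C$ is a union of connected components of the sets $\Sigma_r\cap\operatorname{int}C$, $r\ge0$.*

*Proof.* For (b), and for necessity in (a), apply Theorem 3.2 with $U=H$, using Lemma 2.1 in case (b). If the set is not a radial interval, it meets each connected sphere $\Sigma_r$ in a relatively open and closed subset. It is therefore a union of such spheres. Being closed and convex, it is $E$ or a centered ball.

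Sufficiency in (a) holds because $J$ is surjective, maps centered balls onto dual balls, and satisfies $J(tx)=tJx$. For (c), apply Lemma 2.1 and Theorem 3.2 with $U=\operatorname{int}C$. □

We now show that Lipschitz continuity of $J'$ destroys these conclusions. The underlying idea, that projection onto a strongly convex set gains a contraction factor away from the set, is known for Euclidean projections; see Balashov and Golubev [11]. Here the gain must compensate for the variation of $J'$ and the asymmetry of $\phi$.

**Theorem 3.4.** *Let the norm be regular with constant $\kappa$, and let $a\in H$ and $r>0$. Suppose that*

(i) *$0\notin B(a,5\kappa^3r)$ and $J'$ is $\Lambda$-Lipschitz on this ball;*

(ii) *$14\kappa\Lambda r\le1$.*

*Let $K$ be a nonempty intersection of Euclidean balls of radius $r$, one of which is $B(a,r)$. Then $P_K$ is Lyapunov-nonexpansive on all of $E$, and $F(P_K)=K$.*

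*Proof.* Only (1.2) needs proof. Let $x,y\in E$ and put

$$p=P_Kx,\quad q=P_Ky,\quad d=p-q,\quad h=x-y,\quad \rho=\max\{|x-p|,|y-q|\}.$$

*Step 1* (A strengthened projection inequality). By the parallelogram law, every Euclidean ball of radius $r$ containing $p$ and $q$ contains $B\big((p+q)/2,|d|^2/(8r)\big)$. So does $K$. Hence

$$\langle n,p-q\rangle\ge\frac{|n||d|^2}{4r},\quad\forall n\in N_K(p),$$

and likewise with $p$ and $q$ interchanged. Apply this to the normals $Jx-Jp$ and $Jy-Jq$ given by (2.4). By strong monotonicity, their lengths add up to at least $\rho/\kappa$. We obtain

$$\langle Jx-Jy,d\rangle\ge\langle Jp-Jq,d\rangle+\frac{\rho|d|^2}{4\kappa r}. \tag{3.11}$$

*Step 2* (The case $\rho\ge4\kappa^3r$). Here (3.11) gives $\kappa|h||d|\ge\kappa^2|d|^2$, so $|d|\le|h|/\kappa$. By (2.2),

$$\phi(p,q)\le\kappa|d|^2\le\kappa^{-1}|h|^2\le\phi(x,y).$$

*Step 3* (The case $\rho<4\kappa^3r$). Now $x,y,p,q\in B(a,5\kappa^3r)$. Define

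$$A=2\int_0^1(1-t)J'(y+th)\,dt,\qquad M=\int_0^1J'(y+th)\,dt,$$

and define $A_0,M_0$ in the same way with $q+td$ in place of $y+th$. Then

$$\phi(x,y)=\langle Ah,h\rangle,\quad \phi(p,q)=\langle A_0d,d\rangle,\quad Jx-Jy=Mh,\quad Jp-Jq=M_0d.$$

Corresponding points of the two segments are at distance at most $\rho$, so $|A-A_0|\le\Lambda\rho$ and $|M-M_0|\le\Lambda\rho$. Also $|A-M|\le\Lambda|h|$, since both operators are averages of $J'$ over the same segment.

Put $w=h-d$. Then $|w|\le2\rho$ and $|d|\le2r$, and (3.11) gives

$$\langle Mw,d\rangle\ge\Big(\frac1{4\kappa r}-\Lambda\Big)\rho|d|^2.$$

Therefore

$$\begin{aligned}
\phi(x,y)-\phi(p,q)&\ge2\langle Aw,d\rangle+\langle Aw,w\rangle-\Lambda\rho|d|^2\\
&\ge2\langle Mw,d\rangle-2\Lambda(|d|+|w|)|w||d|+\kappa^{-1}|w|^2-\Lambda\rho|d|^2\\
&\ge\Big(\frac1{2\kappa r}-7\Lambda\Big)\rho|d|^2+\Big(\frac1\kappa-4\Lambda r\Big)|w|^2.
\end{aligned}$$

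Both coefficients are nonnegative by (ii). □

The ball $B(a,r)$ in Theorem 3.4 has interior points and misses the origin, so it is not on the list in Corollary 3.3(b). Hence no regular norm with $J'$ Lipschitz near some nonzero point satisfies that conclusion. A concave modulus $\omega$ satisfies either $\omega(t)=O(t)$ or $\omega(t)/t\to\infty$ as $t\to0$, so Theorems 3.1 and 3.4 leave no concave modulus undecided.

The next theorem describes the threshold for each individual regular norm.

**Theorem 3.5.** *Let the norm be regular with constant $\kappa$, and let $L\in[0,\infty]$ be the Lipschitz constant of $J'$ on the unit sphere. The following are equivalent:*

(i) *$L<\infty$;*

(ii) *for some $c\in(0,1]$, $P_{B(a,r)}$ is Lyapunov-nonexpansive whenever $0<r\le c|a|$;*

(iii) *for some $c\in(0,1]$, every $B(a,r)$ with $0<r\le c|a|$ is the fixed point set of a Lyapunov-nonexpansive self-mapping of $E$.*

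*More precisely, (i) implies (ii) with $c=1/\big(28\kappa^3(1+L)\big)$, and (iii) implies $L\le270\kappa^4/c$.*

*Proof.* Assume (i), and let $r\le c|a|$ with the stated $c$. Then $B(a,5\kappa^3r)\subset\{x:|x|\ge|a|/2\}$. On the latter set $x\mapsto x/|x|$ is $2/|a|$-Lipschitz, so $J'$ is $2L/|a|$-Lipschitz there. Theorem 3.4 gives (ii). Clearly (ii) implies (iii).

Assume (iii) and put $r=c/4$. Fix $x$ with $|x|\ge1/2$ and write $A=J'(x)$. We claim that

$$|\langle w,J(x+h)-Jx\rangle|\le\frac\kappa r|w||h|^2\quad\text{if }\langle Aw,h\rangle=0\text{ and }|h|\le r. \tag{3.12}$$

Let $w\ne0$, $n=Aw/|Aw|$, and $K=B(x-rn,r)$. Since $|x-rn|\ge1/4$, assumption (iii) and Lemma 2.1 show that $K$ is $J$-convex at $x$. Moreover $Aw\in N_K(x)$. The point $y=x+h-(|h|^2/r)n$ belongs to $K$, because $h\perp n$ and

$$|y-(x-rn)|^2=r^2-|h|^2+|h|^4/r^2\le r^2.$$

Lemma 2.2 gives $\langle w,Jy-Jx\rangle\le0$, while $|J(x+h)-Jy|\le\kappa|h|^2/r$. Applying this argument to both $w$ and $-w$ proves (3.12).

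Now let $0<|h|\le r/\kappa$. Choose $k$ with $\langle Ak,h\rangle=0$ and $\langle Ak,k\rangle=\langle Ah,h\rangle$. The path $h(t)=h\cos t+k\sin t$, $0\le t\le\pi$, joins $h$ to $-h$. It satisfies $\langle Ah'(t),h(t)\rangle=0$ and $|h(t)|,|h'(t)|\le\kappa|h|$. Integrating (3.12) along it, we obtain

$$|f(x+h)-f(x-h)-2\langle Jx,h\rangle|\le C_1|h|^3,\qquad C_1=\frac{4\pi\kappa^4}c. \tag{3.13}$$

Let $x,y,u$ be unit vectors, and let $Y$ be a finite-dimensional subspace containing them, with $\dim Y\ge2$. Let $f_\delta$ be the convolution of $f|_Y$ with a smooth probability density supported in $B(0,\delta)\cap Y$, where $\delta<1/2$. By averaging, (3.13) holds for $f_\delta$ and its gradient at every unit vector $z\in Y$. Letting $h\to0$ along a line gives $|D^3f_\delta(z)[v,v,v]|\le3C_1|v|^3$ for $v\in Y$. The polarization inequality, whose constant in degree three is $9/2$, then gives $|D^3f_\delta(z)|\le27C_1/2$.

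Integrate along a shortest arc of the unit sphere of $Y$ from $x$ to $y$, and let $\delta\to0$. This yields

$$|\langle(J'(x)-J'(y))u,u\rangle|\le\frac{27\pi}4C_1|x-y|.$$

Since $J'(x)-J'(y)$ is self-adjoint, $L\le27\pi^2\kappa^4/c\le270\kappa^4/c$. □

## 4. Applications to Retractions and Hybrid Schemes

### 4.1. Lyapunov-Nonexpansive Retracts

For oscillating norms, the retracts can be listed exactly.

**Theorem 4.1.** *Let $\dim H\ge3$ and let the norm be regular and oscillating. A set is the range of a Lyapunov-nonexpansive retraction of $E$ if and only if it is $E$, a centered ball, or a nonempty closed interval of a ray $\{te:t\ge0\}$.*

*Proof.* Write

$$\phi(x,y)=(\|x\|-\|y\|)^2+2\big(\|x\|\|y\|-\langle x,Jy\rangle\big). \tag{4.1}$$

Both terms are nonnegative. The radial retraction onto a centered ball does not increase the first term, and it multiplies the second by a number in $[0,1]$. Next let $\|e\|=1$, and let $\pi_T$ be the nearest point map onto a nonempty closed interval $T\subset[0,\infty)$. Then $Sx=\pi_T(\|x\|)e$ is a retraction onto $Te$, and
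$$\phi(Sx,Sy)\le(\|x\|-\|y\|)^2\le\phi(x,y).$$
Together with the identity, these mappings prove sufficiency.

By Corollary 3.3(b), it remains to exclude a retraction $Sx=s(x)e$, with $\|e\|=1$, that fixes $\pm\delta e$ for some $\delta>0$. For $t=\pm\delta$, the inequalities $\phi(te,Sx)\le\phi(te,x)$ and $\phi(Sx,te)\le\phi(x,te)$ give

$$2t\big(\langle e,Jx\rangle-s(x)\big)\le\|x\|^2,\qquad 2t\big(\langle x,Je\rangle-s(x)\big)\le\|x\|^2.$$

Hence $|\langle e,Jx\rangle-\langle x,Je\rangle|\le\|x\|^2/\delta$ for all $x$. The left side is positively homogeneous of degree one, so it vanishes. Thus $x\mapsto\langle e,Jx\rangle$ is linear, and $\langle e,R(x,y)\rangle\equiv0$. This contradicts (2.7) for $x_0\notin\mathbb Re$, $x(t)=x_0+te$, and $v(t)\equiv e$. □

The sufficiency proof works in every smooth Banach space, so no uniformly convex and uniformly smooth space has a shorter list of retracts. We do not decide whether, for an oscillating norm, an interval with the origin in its relative interior can be the fixed point set of a Lyapunov-nonexpansive mapping that is not a retraction.

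*Remark 4.2.* Kohsaka and Takahashi [5] proved that a nonempty closed subset $K$ of a smooth, strictly convex, reflexive space is a sunny generalized nonexpansive retract if and only if $JK$ is closed and convex. Corollary 3.3(a) therefore lists all convex retracts of that kind in our spaces.

*Remark 4.3.* For a regular norm, the conclusion of Corollary 3.3(a) requires both $\dim H\ge3$ and separability. In dimension two, the homeomorphism $J$ maps every half-plane bounded by a line through the origin onto another such half-plane. In a nonseparable reflexive space, every separable subspace lies in the range of a norm-one projection $P$ with separable range, by a theorem of Lindenstrauss [12]. Smoothness of $E$ and $E^*$ gives $J(PE)=P^*E^*$, which is convex.

### 4.2. The Constraint $x\in F(S)$ in Hybrid Schemes

The spaces of Theorem 3.1 satisfy all the geometric assumptions of [2, 3]. In them,
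$$(1-\varepsilon)|x-y|^2\le\phi(x,y)\le(1+\varepsilon)|x-y|^2.$$
Since $(1+\varepsilon)(1-\varepsilon)^2\le1-\varepsilon$, every mapping that is $(1-\varepsilon)$-Lipschitz for $|\cdot|$ is Lyapunov-nonexpansive.

Nevertheless, suppose that $\dim H\ge3$ and $C=E$. By Corollary 3.3(b), a mapping $S\ne I$ in [3, Theorems 3.1, 3.3, 5.2, and 5.4] can only impose a bound $\|x\|\le r$ or confine the solution to a line through the origin. It cannot encode a half-space, a ball of positive radius centered away from the origin, or a proper closed subspace of dimension at least two. Such constraints must enter through the other data of the problem. Corollary 3.3(c) gives the corresponding restriction inside domains with interior points.

None of this uses the weak sequential continuity of $S$ assumed in [3]. That assumption can in fact be omitted, by the standard Bregman–Opial argument (see [7]). It serves only to deduce $Sq=q$ from $z_n\rightharpoonup q$ and $z_n-Sz_n\to0$, and these two conditions already give

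$$\phi(q,Sq)=\lim_n\big(\phi(z_n,Sq)-\phi(z_n,q)\big)=\lim_n\big(\phi(Sz_n,Sq)-\phi(z_n,q)\big)\le0.$$

Consequently, for a regular norm with $J'$ Lipschitz near some nonzero point, the projections of Theorem 3.4 may be used as $S$ in those schemes.
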